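# Shape and Content without Loop Annotations

Claude

*Autonomous unpublished manuscript*

### Deciding Content Specifications of Pointer Programs of Bounded Width

**Abstract.** The specification of a pointer program concerns both the shape of the heap and the relations between the objects stored in it. Calvanese, Kotek, Šimkus, Veith and Zuleger gave sound and complete verification conditions for such specifications, provided that every loop is annotated and the shape annotations are known to be inductive. We extend their theorem from loopless code to code with loops of bounded *width*. Roughly, width counts the cells whose pointer fields are in use at the same time. It restricts neither sharing in the heap nor access to Boolean fields. Shapes are separation logic formulae with list segments, and content is described in two-variable logic with counting. We show that it is decidable whether a program without procedures has width at most $k$ and, if so, whether it is partially correct. Its loops need no annotations. The problem is Ackermann-complete, already for width 1, and two natural relaxations of width make it undecidable.

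## 1 Introduction

A program that maintains linked lists usually also maintains relations between their elements. An employee points to a project, a project points to its manager, and the two pointers must agree. Separation logic describes the *shape* of such a heap well. Its *content* is more naturally described in a description logic, or in the two-variable logic with counting $C^2$.

Calvanese et al. [6] combined the two kinds of specification. In their method a program is a graph with loopless code on the edges and annotations on the vertices. Their main theorem assumes that the shape annotations are inductive. It states that the content annotations are then inductive exactly when certain decidable verification conditions hold.

This leaves the loop invariants to the user. Moreover, a failed verification condition only shows that the chosen invariants are inadequate. The program may still be correct, and we show that it may have no adequate invariant in the annotation language at all.

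In this paper we allow loops on the edges, subject to a bound on their *width*. Each cell has a window of time in which its pointer fields are used, and the width of a run is the largest number of overlapping windows. A shared cell may be reached and compared, and its Boolean fields changed, any number of times outside its window. Loopless code has bounded width, as do list reversal and the running example of [6]. For a program of bounded width, correctness itself becomes decidable from the precondition and the postcondition.

The result concerns partial correctness of programs without procedures or arithmetic. Two successive traversals of the same list have unbounded width, so they still need an annotation between them. Our procedure is not primitive recursive, which is unavoidable. For loopless code the procedure of [6] remains the more efficient one.

**Overview and Contributions:**

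- In Section 2 we fix the annotation language and translate annotations and their negations into two-variable logic (Lemma 1).
- In Section 3 we give sound and complete verification conditions for edges of bounded width (Theorem 1). They check shape as well as content, and the width bound is itself decidable. Theorem 2 derives verification without loop annotations.
- The main technical step reduces the search for a counterexample to reachability in a vector addition system (Lemma 2).
- In Section 3.6 we determine the complexity and show that both relaxations of width are undecidable (Theorem 3). We also give a correct program of width 1 whose loop has no inductive annotation (Proposition 1).

Proofs are in the appendices.

### 1.1 Running Example: Staffing a New Project

We extend the company example of [6]. Employees and projects are stored in lists with heads $eHd$ and $pHd$. An employee has a field $wrkFor$ and a Boolean field $isMngr$. A project has a field $mngBy$. The following program creates a project, gives it all idle employees, and appoints managers.

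```
proj := new;  proj.next := pHd;  pHd := proj;  e := eHd;
while e ≠ null do
    if e.wrkFor = null then e.wrkFor := proj fi;
    q := e.wrkFor;
    if isMngr(e) then q.mngBy := e fi;
    e := e.next
od
```

One requirement is that the manager of a project works for that project. The loop reaches projects through pointers, in an order dictated by the heap, and may update the same project many times. The heap graphs have unbounded tree-width, because $wrkFor$ can connect the two lists arbitrarily.

## 2 Logics for Specifications

### 2.1 Memory Structures

A vocabulary consists of finitely many *variables*, *fields*, *flags* and *ghost symbols*. A *memory structure* has a finite nonempty set of *cells*. It interprets variables as cells, fields as total functions on cells, and flags (Boolean fields) as sets of cells. Ghost symbols are constants and unary or binary relations that programs neither read nor change. They can record an earlier state of the memory.

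There is a variable $null$, which is never assigned, and a field $next$. The flags $Alloc$ and $Free$ mark the allocated cells and those available for allocation. Further conventions, such as $\neg Alloc(null)$, can be stated in annotations.

*Remark.* The structures of [6] have infinitely many free cells. These point only to constants, nothing points to them, and they occur in no content relation. A two-variable sentence with counting thresholds at most $c$ cannot distinguish $c+2$ identical cells of this kind from infinitely many. That convention is therefore recovered by requiring, in the sentence $\theta$ of Lemma 2, that $c+2$ identical free cells remain at the end.

### 2.2 The Two-variable Fragment with Counting and a Forest

$C^2$ is first-order logic with two variables $x,y$, equality and the quantifiers $\exists^{\ge c}$. Program variables are constants, and a field $f$ is used as the binary relation $f(x)=y$. The description logic $\mathcal L$ of [6] is contained in $C^2$.

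A sentence of $CT^2$ is a $C^2$ sentence with a distinguished binary symbol $F$. In its models $F$ must be a forest: it has no cycles, and every cell has at most one $F$-predecessor, its *parent*.

### 2.3 Shape and Content Annotations

We use the list fragment of [3], as in [6]. A *shape formula* consists of a conjunction $\Pi$ of equalities and disequalities between variables and a spatial part $\delta_1*\dots*\delta_r$. Each $\delta_i$ has a *footprint*:

- The footprint of $a\mapsto[f_1:b_1,\dots,f_j:b_j]$ is $\{a\}$. This atom requires the listed field equations.
- The footprint of $ls(a,b)$ consists of the cells of the sequence $a,next(a),next^2(a),\dots$ before the first occurrence of $b$, or all of them if $b$ does not occur. This atom requires that $b$ occurs.

The formula holds if $\Pi$ and these requirements hold and the footprints are pairwise disjoint with union $Alloc$.

An *annotation* is a pair $A=(shp,cnt)$ of a shape formula and a $C^2$ sentence. The sentence may use additional unary symbols $P_1,\dots,P_r$. A memory structure satisfies $A$ if it satisfies $shp$, and satisfies $cnt$ when $P_i$ denotes the footprint of $\delta_i$.

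### 2.4 Embedding Annotations in $CT^2$

**Lemma 1.** *From an annotation $A$ one can compute a $CT^2$ sentence $\beta(A)$ and a $C^2$ sentence $\gamma(A)$, both with fresh symbols, with the following properties. A memory structure satisfies $A$ iff it expands to a model of $\beta(A)$. It violates $A$ iff it expands to a model of $\gamma(A)$.*

The translation $\beta$ is essentially that of [6]. Since $\gamma$ needs no forest, one $CT^2$ sentence can assert a precondition and deny a postcondition. See Appendix A.

### 2.5 Running Example: Annotations

Both annotations have the shape $ls(eHd,null)*ls(pHd,null)$. Thus $P_1$ holds the employees and $P_2$ the projects. Both require that $wrkFor$ maps employees to projects or to $null$, and that

$$\forall x\forall y\,\big(P_2(x)\wedge mngBy(x)=y\wedge y\ne null\to P_1(y)\wedge isMngr(y)\wedge wrkFor(y)=x\big).$$

The precondition adds that $null$ is neither allocated nor free, that free cells are unallocated and have null fields, and that a ghost relation $W$ equals $wrkFor$. The postcondition adds

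$$\forall x\,\big(P_1(x)\wedge W(x,null)\to wrkFor(x)=proj\big).$$

## 3 Content Analysis of Loops

### 3.1 Syntax and Semantics of the Programming Language

For variables $a,b$, a field $f$ and a flag $B$, the instructions are

$$a:=b,\quad a:=*,\quad a:=b.f,\quad b.f:=a,\quad B(a):=true,\quad B(a):=false,\quad assume(t).$$

The test $t$ is $a=b$, $B(a)$, or the negation of one of these. The instruction $a:=*$ chooses any cell. The others have their usual meaning. We write $a:=new$ for choosing a cell, assuming that it is free, clearing $Free$ and setting $Alloc$. Disposal clears $Alloc$.

A *block* is a finite directed graph with an entry node and an exit node, whose edges are labelled by instructions. It may contain cycles. A *run* is a finite execution from the entry, and it is *complete* if it ends at the exit. Invalid dereferences are modelled by testing $Alloc$ first and branching to an error node.

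A *counterexample* to the triple $\{A\}\,S\,\{A'\}$ is a complete run of the block $S$ that starts in a structure satisfying $A$ and ends in one violating $A'$. The triple is *valid* if it has no counterexample.

**Definition 1 (Program).** A *program* is a finite directed graph with an annotation $A_\ell$ at each vertex $\ell$ and a block $\lambda(e)$ on each edge $e$. Its annotations are *inductive* if $\{A_\ell\}\,\lambda(e)\,\{A_{\ell'}\}$ is valid for every edge $e=(\ell,\ell')$.

### 3.2 The Width of a Run

A write to a field of a cell is *dead* if the same field of that cell is written again with no read of it in between. A step *links* $u$ to $v$ if it reads $v$ from a field of $u$, or if it writes $v$ into a field of $u$ and is not dead.

**Definition 2 (Width).** A cell $u$ is *busy* at a step of a run if

1. the step links $u$ to some cell, or
2. the step links some cell $v$ to $u$, and an earlier step linked $u$ to $v$.

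The *window* of $u$ is the interval from its first to its last busy step. It is empty if $u$ is never busy. The *width* of the run is the largest number of windows containing a common step. A block has *width at most $k$ from $A$* if all its runs that start in a structure satisfying $A$ have width at most $k$.

Flag operations and comparisons never make a cell busy. Only a cell that is dereferenced can have a nonempty window. Hence a loopless block with $n$ field accesses has width at most $n$.

### 3.3 Content Verification

A *vector addition system with states* (VASS) is a finite automaton with counters, which can be incremented and decremented but must stay nonnegative. It is *nonempty* if it can go from its initial to its final state with all counters zero at both ends. Nonemptiness is decidable in Ackermannian time [17] and is Ackermann-hard [10, 16].

Section 3.5 provides a VASS $\mathcal V(S,\theta,k)$, which searches for runs of $S$ described by $\theta$, and a block $Mon_k(S)$, which detects width above $k$. Superscripts 0 and 1 refer to the first and last memory structure of a run. Ghost symbols are shared between the two, and fresh symbols are kept apart.

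**Definition 3 (Verification conditions).** Let $e=(\ell,\ell')$ be an edge.

- $VC_k(e)$ holds if $\mathcal V\big(\lambda(e),\ \beta(A_\ell)^0\wedge\gamma(A_{\ell'})^1,\ k\big)$ is empty.
- $WC_k(e)$ holds if $\mathcal V\big(Mon_k(\lambda(e)),\ \beta(A_\ell)^0,\ k+2\big)$ is empty.

**Theorem 1 (Soundness and Completeness of the Verification Conditions).** *For every program and every $k$, the conditions $VC_k(e)$ and $WC_k(e)$ are decidable. Moreover:*

1. *$WC_k(e)$ holds iff $\lambda(e)$ has width at most $k$ from the annotation at the source of $e$.*
2. *Suppose $WC_k(e)$ holds for all edges. Then $VC_k(e)$ holds for all edges iff the annotations are inductive.*
3. *With no assumption on width, $VC_k(e)$ fails if the triple of $e$ has a counterexample of width at most $k$, and it fails only if that triple has a counterexample.*

For loopless blocks the hypothesis of (2) holds once $k$ is at least the number of field accesses in each block. In that case (2) is the equivalence of [6, Theorem 1], with the inductiveness of shapes now checked along with the content. At the other extreme, the whole program can be placed on one edge.

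**Theorem 2 (Verification without Loop Annotations).** *There is an algorithm that takes $A$, $S$ and $A'$ and, whenever $S$ has bounded width from $A$, terminates and decides whether $\{A\}\,S\,\{A'\}$ is valid. The bound need not be given. Under the same hypothesis, one can decide memory safety, and whether a given annotation holds whenever a given node of $S$ is reached.*

### 3.4 Running Example: General Methodology

We place the program of Section 1.1 on a single edge. An employee is busy only during its own iteration. An old project is busy only at the last write to its $mngBy$ field, since all earlier writes are dead. The new project contributes one further window. The width is therefore at most 3, and $VC_3$ decides the specification. No annotation of the loop is used.

### 3.5 From Runs to Counters

The *joint structure* of a run has the cells of the run as its universe. For each variable, field and flag $s$, it has symbols $s^0$ and $s^1$ for the initial and final interpretations. The run *realizes* a $CT^2$ sentence $\theta$ if its joint structure expands to a model of $\theta$.

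**Lemma 2.** *From a block $S$, a $CT^2$ sentence $\theta$ and a number $k$, one can construct in primitive recursive time a VASS $\mathcal V(S,\theta,k)$ such that:*

1. *If it is nonempty, some complete run of $S$ realizes $\theta$.*
2. *If some complete run of $S$ of width at most $k$ realizes $\theta$, it is nonempty.*

The VASS builds the heap and the run together. It keeps the cells with open windows, and their neighbours, in its finite control. All other cells are only counted.

Counting forgets which cell is which, and this causes two difficulties. Two pointers that should be distinct might get the same target. We prevent this with a colouring (Appendix B). Also, a list might fall apart into a shorter list and some cycles. We characterize when the identities of the counted cells can be chosen, consistently with time, so that no cycle arises (Appendix C). Appendix D assembles the proof.

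**Lemma 3.** *From $S$ and $k$ one can construct a block $Mon_k(S)$, with additional variables, such that:*

1. *If it has a complete run from a memory structure, then $S$ has a run of width greater than $k$ from that structure.*
2. *If $S$ has a run of width greater than $k$ from a memory structure, then $Mon_k(S)$ has a complete run of width at most $k+2$ from that structure.*

Lemma 3 and Theorems 1 and 2 are proved in Appendix E.

### 3.6 Limits of the Method

**Theorem 3.**

1. *Given $A,S,A'$ and $k$, deciding whether $S$ has width at most $k$ from $A$ and $\{A\}\,S\,\{A'\}$ is valid is Ackermann-complete. Hardness holds for blocks of width 1.*
2. *If clause 2 of Definition 2 is dropped, validity is undecidable for blocks of width 1.*
3. *If the busy steps of each cell may be covered by two windows, validity is undecidable for blocks of width 1.*

*All three lower bounds hold with content in $\mathcal L$.*

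**Proposition 1.** *There is a valid triple with content in $\mathcal L$, whose block has width 1 and a single loop, such that no annotation of the loop header is inductive together with the given precondition and postcondition.*

Thus Theorem 2 verifies a program that cannot be verified by annotating its loop, even with all of $C^2$ available. The proofs are in Appendix F.

## 4 Related Work

**Content Verification.** The closest work is [6], whose annotation language and list translation we build on. Charatonik and Witkowski [9] use two-variable logic for bounded model checking. Kotek et al. [14] develop a description logic with reachability and use it with hand-written loop invariants.

**Verification without Invariants.** Alur and Černý [1] verify single-pass list programs with streaming transducers. Mathur et al. [18, 19] decide safety for coherent programs, and memory safety for single-pass programs whose initial heap is a forest. They also decide membership in their classes, as we do for width. These results have lower complexity than ours and support ordered or uninterpreted data, which we do not. Our theorem allows arbitrary sharing in the initial heap, updates through shared pointers, and $C^2$ conditions relating the initial and final heaps.

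**Two-variable Logic.** Finite satisfiability is known to be decidable for $C^2$ with two forests [7], with a linear order and its successor [8], and with a monadic second-order condition on a reduct of bounded tree-width [15]. Jeż, Michaliszyn and Witkowski [13] treat arbitrarily many successor relations without counting. These are results about satisfiability, and do not address unannotated loops.

**Related Ideas.** Appendix B adapts standard tools: normal forms and rare types [12], star types and colourings [20], and their formulation with functions [15]. Representing anonymous objects by counters comes from the theory of data words [4], and was applied to array programs in [2]. Exchanging edges to remove cycles is used in [7, 14]. In our setting an exchange must respect the order of time, which leads to the criterion of Lemma 6.

## A Translations of Annotations

Here we prove Lemma 1. Let the $C^2$ sentence $\alpha$ say that the $P_i$ are pairwise disjoint with union $Alloc$, that $a\in P_i$ if $\delta_i$ is $a\mapsto[\dots]$, and that

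$$\{a\}\cup next(P_i)\subseteq P_i\cup\{b\}\qquad\text{if }\delta_i\text{ is }ls(a,b).$$

Under $\alpha$, each $P_i$ contains the footprint of $\delta_i$. So if $shp$ holds, $\alpha$ holds exactly when the $P_i$ are the footprints.

**The sentence $\beta(A)$.** Conjoin $\alpha$, $cnt$, $\Pi$, the field equations, and $P_i=\{a\}$ for each atom $a\mapsto[\dots]$. For each atom $ls(a,b)$ also require:

- $b\notin P_i$, and $b\in next(P_i)$ unless $P_i$ is empty;
- every $u\in P_i\setminus\{a\}$ has a parent $v\in P_i$ with $next(v)=u$.

If $P_i$ is empty, $\alpha$ gives $a=b$. Otherwise, following parents from any cell of $P_i$ must end at $a$. Hence $P_i$ is contained in the footprint, and $b$ is reached. Conversely, if $A$ holds, the $next$ edges inside the disjoint list segments form a suitable forest.

**The sentence $\gamma(A)$.** Let $z$ be a fresh constant. For an atom $ls(a,b)$ we have three equivalences.

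1. $b$ is not reached iff some set closed under $next$ contains $a$ but not $b$.
2. $z$ is outside the footprint iff some set $Z$ with $z\notin Z$ satisfies $\{a\}\cup next(Z)\subseteq Z\cup\{b\}$.
3. $z$ is in the footprint iff there is a set $Z$ with $a,z\in Z$ and $b\notin Z$ such that $next$ maps $Z\setminus\{z\}$ injectively into $Z\setminus\{a\}$.

The first two are immediate. For the forward direction of the third, take the path from $a$ to $z$. For the converse, the sequence from $a$ stays in $Z$ and cannot repeat a cell until it reaches $z$, so by finiteness it reaches $z$. All three conditions on sets are expressible in $C^2$.

The formula $shp$ fails iff $\Pi$ or a field equation fails, some segment does not reach its end, or some cell $z$ lies in the wrong number of footprints. The right number is one if $Alloc(z)$ and zero otherwise. This is a positive Boolean combination of literals and conditions 1–3. With fresh symbols for the sets, it becomes a $C^2$ sentence $\gamma_0$. Put

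$$\gamma(A)=\gamma_0\vee(\alpha\wedge\neg cnt).$$

If $shp$ fails, some expansion satisfies $\gamma_0$. If $shp$ holds, no expansion satisfies $\gamma_0$, and $\alpha$ determines the $P_i$. The second disjunct is then satisfiable iff $cnt$ fails. ∎

## B Local Descriptions of Models

We represent constants by singleton predicates. Call a function *acyclic* if all its cycles are fixed points.

**Lemma 4.** *From $\theta$ one can compute sets $\mathcal U$ of unary predicates and $\mathcal G$ of unary function symbols, a symbol $p\in\mathcal G$, and a Boolean combination $\chi(x,y)$ of atoms $U(z)$, $g(z)=z'$ and $z=z'$ with $z,z'\in\{x,y\}$, such that the following holds. The sets contain the symbols of joint structures. A structure for those symbols expands to a model of $\theta$ iff it expands to a $(\mathcal U,\mathcal G)$-structure that satisfies $\forall x\forall y\,\chi$ and in which $p$ is acyclic.*

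*Proof.* Replace constants by predicates and assert that these are singletons. Add $p$ with the axiom $F(y,x)\leftrightarrow(p(x)=y\wedge x\ne y)$. Acyclicity of $p$ now expresses that $F$ is a forest.

Write all quantifiers as $\exists^{\ge c}$ with $c\ge1$. Replace an innermost subformula $\exists^{\ge c}y\,\eta(x,y)$ by a fresh atom $Q(x)$. Add fresh functions $g_1,\dots,g_c$ and the universal closures of

$$Q(x)\wedge g_i(x)=y\to\eta(x,y)\wedge\bigwedge_{j\ne i}g_j(x)\ne y\qquad(1\le i\le c),$$

$$\neg Q(x)\wedge\eta(x,y)\to\bigvee_{i<c}g_i(x)=y.$$

These axioms force $Q$ to have its intended meaning, and they can always be satisfied. Repeating this, also with $x$ and $y$ exchanged, yields a universal sentence $\forall x\forall y\,\chi'$.

It remains to remove the binary relation symbols $R$ that are not functions. Introduce a unary predicate for each $R(x,x)$. For $x\ne y$, take the disjunction of $\chi'(x,y)\wedge\chi'(y,x)$ over all truth values of the atoms $R(x,y)$ and $R(y,x)$. This is correct because these values can be chosen independently for each unordered pair. ∎

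Let $m=|\mathcal G|$ and $N(u)=\{g(u):g\in\mathcal G\}\setminus\{u\}$. Two cells are *adjacent* if one is in the set $N$ of the other. The *type* of $u$ lists its unary predicates and its *loops*, that is, the $g$ with $g(u)=u$. Two types *clash* if $\chi(u,v)\wedge\chi(v,u)$ fails for distinct nonadjacent cells of these types.

Fix $2(m+m^2)+1$ *public* colours and $(m+1)(2m+1)T$ *private* colours, where $T$ is the number of types. A *label* is a type together with a colour.

A *port* is a tuple $(L,L',G,G')$ of two labels and two subsets of $\mathcal G$, with $G\neq\emptyset$. It describes a cell $u$ with label $L$ and a *target* $v\in N(u)$ with label $L'$, where

$$G=\{g:g(u)=v\},\qquad G'=\{g:g(v)=u\}.$$

We say that the port *carries* the functions in $G$. It is *one-way* if $G'=\emptyset$. Otherwise it is *two-way*, and its *reverse* is $(L',L,G',G)$. A *star* is a label $L$ with a set of ports from $L$ whose sets $G$ partition the non-loops of $L$.

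A *plan* is a set of stars satisfying three conditions.

- **(P1)** Each of their types satisfies $\chi(u,u)$, and each of their ports satisfies $\chi(u,v)\wedge\chi(v,u)$.
- **(P2)** Within a star, the target colour of a two-way port differs from the target colours of all other ports.
- **(P3)** If the types of two stars, possibly equal, clash, then either the stars are equal and have a private colour, or one has a private colour that is the target colour of a port of the other.

An *assembly* of a plan is a finite nonempty set of cells, each with a star from the plan. Every port of a cell $u$ is given a target other than $u$ with the prescribed label, subject to three conditions.

- **(A1)** No private colour is used twice.
- **(A2)** If a two-way port of $u$ has target $v$, then its reverse is a port of $v$ with target $u$.
- **(A3)** The one-way ports of $u$ have distinct targets. No port of any of these targets has the colour of $u$ as its target colour.

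An assembly defines a structure. Predicates and loops are read from the types, and each other value $g(u)$ is the target of the port of $u$ carrying $g$.

**Lemma 5.** *The finite models of $\forall x\forall y\,\chi$ are exactly the structures defined by assemblies of plans.*

*Proof.* In an assembly, distinct ports of a cell have distinct targets, by (P2) and (A3). So the set $G$ of each port is exactly as described above. The same holds for $G'$, by (A2) for two-way ports and by (A3) for one-way ports. Hence (P1) gives $\chi$ on equal and on adjacent cells. By (P3) and (A1), distinct cells with clashing types are adjacent. Thus $\chi$ holds everywhere.

Conversely, take a model. Call a type *rare* if it has at most $2m+1$ cells. Two types that are not rare cannot clash, because all pairs of their cells would be adjacent. For distinct types with $s,t\ge2m+2$ cells this would need $st\le m(s+t)$. For a single type it would need $s(s-1)/2\le ms$. Both inequalities are false.

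Give pairwise distinct private colours to all cells $u$ of rare type and all cells in their sets $N(u)$. Give public colours to the other cells so that each $u$ differs in colour from every other cell of $N(u)\cup N(N(u))$. This is possible because the constraint graph has an orientation of out-degree at most $m+m^2$. Every subgraph therefore has a vertex of degree at most $2(m+m^2)$, and greedy colouring applies.

Take the stars that occur, with their actual targets. Conditions (P1), (A1) and (A2) are clear. If $v$ is a two-way target of $u$ and $w$ is another target, then $w\in N(N(v))$, which gives (P2). If $v$ is a one-way target of $u$, then $N(v)\subseteq N(N(u))\setminus\{u\}$, which gives (A3).

For (P3), a type that clashes with itself is rare, so its cells have private colours. Cells $u,v$ with different stars and clashing types are adjacent, say $v\in N(u)$. One of the two has a rare type, and in either case $v$ has a private colour. ∎

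## C Pool Automata and Acyclicity

A *pool automaton* has finitely many *slots* and finitely many *tags*, each tag being *early* or *late*. It is a finite automaton over the following moves.

| Move | Intended meaning |
|---|---|
| $new(i)$, $del(i)$ | create a cell in slot $i$, or remove it for good |
| $put(i,s)$ | move the cell in slot $i$ to a pool, with tag $s$ |
| $get(i,s)$ | move a cell with tag $s$ from the pool to slot $i$ |
| $root(i)$ | declare that the cell in slot $i$ has no parent |
| $par(i,j)$, $i\ne j$ | declare that its parent is the cell in slot $j$ |

Accepted words must obey the following discipline. In each slot, opening moves ($new$, $get$) alternate with closing moves ($del$, $put$), and the slot is empty at both ends of the word. The interval from an opening move to the next closing move is a *stay*. Declarations mention only occupied slots. Finally, every stay has exactly one *outlet*. The outlets of a stay in slot $i$ are:

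- a declaration $root(i)$ or $par(i,\cdot)$ during the stay;
- its closing move, if that is a put with an early tag;
- its opening move, if that is a get with a late tag.

A *matching* of a word is a tag-preserving bijection $\mu$ from the positions of puts to the positions of gets, with $a<\mu(a)$ for every put $a$. It joins the stays into chains from $new$ to $del$, which we call *cells*. By the discipline, each cell has exactly one declaration. Its tags are early before that declaration and late after it. The matching is *acyclic* if the parent relation on cells has no cycle.

Define a function $\sigma_\mu$ from stays to stays and a sink $\bot$, according to the outlet:

- $root(i)$ leads to $\bot$, and $par(i,j)$ leads to the current stay in slot $j$;
- an early put $a$ leads to the stay opened by $\mu(a)$;
- a late get $b$ leads to the stay closed by $\mu^{-1}(b)$.

Within a cell, $\sigma_\mu$ leads to the stay containing the declaration. So $\mu$ is acyclic iff $\sigma_\mu$ has no cycle.

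The *level* of a tag after a position is the number of its puts minus the number of its gets up to that position. A put $a$ and a get $b>a$ with the same tag are *compatible* if the level of that tag is positive after each of $a,\dots,b-1$.

Define a directed graph $D(w)$ on the stays of a word $w$ and $\bot$. Declarations give the same arcs as above. An early put gives arcs to all stays opened by compatible gets. A late get gives arcs to all stays closed by compatible puts. This graph does not depend on a matching.

**Lemma 6.** *Suppose $w$ has a matching. It has an acyclic matching iff $\bot$ is reachable from every stay in $D(w)$.*

*Proof.* Matched moves are compatible, so every arc of $\sigma_\mu$ belongs to $D(w)$. This proves the forward direction.

For the converse, call $\mu$ *optimal* if $\sigma_\mu$ has the least possible number of cycles. Call a stay *cyclic* if it lies on a cycle for some optimal matching. We show that every $D(w)$-successor of a cyclic stay is a cyclic stay. Then $\bot$ is unreachable from cyclic stays, so there are none.

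We first prove an exchange property. Let $\mu$ be optimal. Let $a,a'$ be distinct puts with the same early tag, closing stays $X,X'$, and suppose both puts precede both $\mu(a)$ and $\mu(a')$. Let $\mu'$ be the matching that exchanges their partners.

> **(∗)** If $X$ lies on a cycle of $\sigma_\mu$ and $X'$ lies on none, then $\mu'$ is optimal and $X$ lies on a cycle of $\sigma_{\mu'}$.

The exchange swaps the values of $\sigma_\mu$ at $X$ and $X'$. It destroys the cycle through $X$ and preserves all other cycles. Any new cycle contains $X$ or $X'$. From $X'$ the new function follows the old cycle to $X$, so any new cycle contains $X$. Thus there is at most one new cycle, and by optimality there is exactly one. This proves (∗).

Now take an arc from a cyclic stay to $Y$. If it comes from a declaration, it belongs to every $\sigma_\mu$ and the claim is immediate. Reversing time exchanges early puts with late gets. So we may assume that the arc comes from an early put compatible with the get $b$ that opens $Y$.

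Call $(\mu,a)$ *good* if $\mu$ is optimal, the put $a$ is compatible with $b$, and the stay closed by $a$ lies on a cycle of $\sigma_\mu$. Good pairs exist. Choose one with $\mu(a)$ as large as possible.

Suppose $\mu(a)<b$. The level after $\mu(a)$ is positive, so some put $a'$ with the same tag satisfies $a'<\mu(a)<\mu(a')$. The level is positive from $a'$ to $\mu(a)$ and from there to $b-1$, so $a'$ is compatible with $b$. If the stay closed by $a'$ lies on a cycle, then $(\mu,a')$ is good. Otherwise $(\mu',a)$ is good by (∗). In both cases the partner is $\mu(a')>\mu(a)$, a contradiction.

Hence $\mu(a)\ge b$. If $\mu(a)=b$, then $Y$ lies on the cycle. If $\mu(a)>b$, put $a'=\mu^{-1}(b)$. Either the stay closed by $a'$ lies on a cycle, and then so does its successor $Y$, or (∗) applies. In the latter case $\mu'(a)=b$, so $Y$ lies on a cycle of the optimal matching $\mu'$. ∎

**Lemma 7.** *From a pool automaton one can construct, in primitive recursive time, a VASS that is nonempty iff some accepted word has an acyclic matching.*

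*Proof.* Consider accepted words in which some puts and gets are marked. For each tag, require the marked moves to form consecutive pairs of a put followed by a get. Each pair delimits a *period*, which includes its two ends. Require every unmarked move with that tag to lie in a period.

Define $D^*(w)$ like $D(w)$, but treat a put and a later get as compatible when they lie in the same period of their tag. Represent each stay by its opening position. The arcs of $D^*(w)$ are then first-order definable in the marked word. So the condition that every stay reaches $\bot$ is definable in monadic second-order logic. By Büchi's theorem [5], whose construction is primitive recursive, a finite automaton recognizes the marked accepted words that satisfy all these conditions.

The VASS runs this automaton with one counter per tag. Unmarked puts increment the counter, and unmarked gets decrement it.

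Suppose the VASS accepts. The level of a tag equals its counter plus one between the two ends of a period, and equals its counter elsewhere. So levels are nonnegative and end at zero, which means that $w$ has a matching. Also, every arc of $D^*(w)$ belongs to $D(w)$. Lemma 6 gives an acyclic matching.

Conversely, suppose an accepted word has an acyclic matching. Mark the puts that raise a level from zero and the gets that return it to zero. The counters stay nonnegative and end at zero, and $D^*(w)=D(w)$. By Lemma 6 the VASS accepts. ∎

## D Simulation of Blocks

Here we prove Lemma 2. Apply Lemma 4 to $\theta$, and let $n$ be the number of program variables. We build a pool automaton with

$$d=n+(k+1)(2m+1)$$

slots. The VASS $\mathcal V(S,\theta,k)$ is obtained from it by Lemma 7.

### Construction

The *record* of a cell consists of its star, the set of its ports that are already *bound*, its current flags, and a status for each field. The status is *untouched*, *pending* or *settled*. Records serve as tags. A record is late if $p$ is a loop or is carried by a bound port, and early otherwise.

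The control stores a plan, guessed at the beginning, the private colours already issued, and the records of the occupied slots. It also stores a set of *facts* about occupied slots:

- $g(i)=j$, for $g\in\mathcal G$, describes the assembly;
- $f(i)=j$, for a field $f$, describes the current memory.

If $g$ is a loop of the cell in slot $i$, then $g(i)=i$ always counts as a stored fact. Other facts may be dropped at any time. All facts that mention a slot are dropped when it is vacated.

The automaton has the following actions, each consisting of finitely many moves.

- **Create.** Perform $new(i)$ with a star of the plan, unless its colour is private and already issued. No port is bound and all fields are untouched. Flag $B$ is set iff the type contains $B^0$. If $p$ is a loop, perform $root(i)$.
- **Park, fetch.** Perform a put or a get, with the record as the tag.
- **Bind.** There are two options. The first binds all one-way ports of a cell in a slot at once, choosing targets in other slots that have the right labels and satisfy (A3). The second joins a two-way port of a cell in a slot to its reverse at a cell in another slot, binding both. The ports must not have been bound before. For each newly bound port of slot $i$ with target in slot $j$, store $g(i)=j$ for all $g$ it carries. If it carries $p$, perform $par(i,j)$.
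- **Retire.** Perform $del(i)$, provided that all ports are bound and every flag $B$ agrees with $B^1$. In addition, every field $f$ must be settled, or be untouched with $f^0,f^1$ both loops or both carried by one port.

The automaton also simulates one run of $S$. It starts at the entry by assigning to each variable $a$ an occupied slot whose type contains $a^0$. It may stop at the exit if the slot of each variable $a$ has a type containing $a^1$. In between, slots assigned to variables cannot be vacated.

Variable assignments and equality tests operate on slot numbers, and $a:=*$ chooses any occupied slot. Flag instructions operate on records. Field accesses through a variable $b$ in slot $i$ work as follows.

- **Read $a:=b.f$.** This requires a stored fact $f(i)=j$, or a stored fact $f^0(i)=j$ with $f$ untouched. It assigns slot $j$ to $a$.
- **Write $b.f:=a$, with $a$ in slot $j$.** Replace any fact $f(i)=\cdot$ by $f(i)=j$. The field becomes settled if $f^1(i)=j$ is stored, and pending otherwise.

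The automaton accepts when the simulation has stopped and all slots are empty. Each cell makes its declaration exactly when its record becomes late, and it cannot retire earlier. So the discipline of Appendix C is respected.

### Proof of Lemma 2(1)

Take an accepted word with an acyclic matching. A cell is always fetched with the record with which it was parked. Hence it keeps its star, and each of its ports is bound exactly once. Different occupied slots hold different cells. The actions therefore define an assembly of the plan.

By Lemma 5 its structure satisfies $\forall x\forall y\,\chi$. Its function $p$ is acyclic because the matching is. By Lemma 4, its reduct $J$ to the symbols $s^0,s^1$ expands to a model of $\theta$. In particular, the predicates $a^0,a^1$ are singletons.

Start $S$ in the memory structure given by the symbols $s^0$ of $J$. By induction on the actions, the simulated instructions form a run with the following invariants.

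1. Each variable denotes the cell in its slot.
2. Records contain the current flags.
3. An untouched field $f$ has its $f^0$-value, and a settled field has its $f^1$-value.
4. All stored facts are true.
5. A cell is not modified before its creation or after its retirement.

For a read, invariants 3 and 4 show that the correct cell is loaded. A write affects only the cell in slot $i$, and its record and facts are updated accordingly. The other cases are immediate.

Every cell is eventually retired. The conditions for retiring and stopping show that the final memory is given by the symbols $s^1$. So the run is complete and has joint structure $J$. ∎

### Proof of Lemma 2(2)

Take a complete run of width at most $k$ that realizes $\theta$. By Lemmas 4 and 5, its joint structure expands to the structure of an assembly with acyclic $p$. Call a port of $u$ *used* if some step links $u$ to its target.

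The automaton first creates and parks all cells. It then fetches the initial values of the variables and follows the run. It keeps in slots:

- the values of the variables;
- every cell whose window is open;
- the targets of that cell's ports, and the current values of its written fields.

It retains all facts between a cell with an open window and these neighbours, in both directions, except that a write replaces the fact for its field. Other cells are parked. There are at most $m$ fields, so at most $n+k(2m+1)$ slots are needed, plus one for $a:=*$.

Just before the first step in the window of $u$, the automaton fetches $u$ and its targets as necessary. It binds the one-way ports of $u$ and those used two-way ports of $u$ that are still unbound.

We claim that the facts of all used ports of $u$ are now stored. Consider a used two-way port, with target $v$, that was bound earlier. It was bound when the window of $v$ opened, and its reverse is used. Thus one step links $u$ to $v$, and another links $v$ to $u$. By Definition 2, both cells are busy at the later of these two steps, so their windows intersect. The window of $v$ opened no later than that of $u$, so it is still open and the facts have been retained. This proves the claim. The facts are then retained throughout the window of $u$.

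Every read from a cell $u$ occurs in its window. If the field is untouched, its value is $u$ itself or the target of a used port, so the required fact is stored. Otherwise the latest write to the field is not dead. That write lies in the window too, and its fact has been retained. Thus every read can be simulated, and writes can always be simulated.

The last write to a field $f$ of $u$ is not dead and links $u$ to $f^1(u)$. So it leaves the field settled. If $f$ is never written at $u$, then $f^0(u)=f^1(u)$, and the two functions are both loops or are carried by one port.

After stopping, the automaton binds the remaining ports one cell at a time, using at most $m+1$ slots. It then retires all cells. The resulting word is accepted. The matching that follows the actual cells is acyclic because $p$ is. By Lemma 7 the VASS is nonempty.

All the constructions above are primitive recursive. ∎

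## E Soundness and Completeness Theorems

**Proof of Lemma 3.** The block $Mon_k(S)$ has new variables $u_i,v_i,w_i$ for $1\le i\le k+1$. It assigns them arbitrary cells, assumes that the $u_i$ are distinct, and simulates $S$. At each field access, it uses a scratch variable and equality tests to determine which new variables hold the dereferenced cell and the value.

It may *select* any access whose dereferenced cell is held in a new variable. It blocks if a selected write becomes dead, which requires one bit per new variable and field. Its control records which pairs of new variables have been linked by selected accesses. In this way it recognizes some of the steps at which each $u_i$ is busy. It guesses a step $t$, and may exit once every $u_i$ has been recognized as busy at a step at most $t$ and at a step at least $t$.

If it exits, $k+1$ windows of the simulated run contain $t$. This proves (1).

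For (2), take a shortest run of width greater than $k$ from the given structure. Without its last step it has width at most $k$. That step can make an earlier write dead, which only shrinks windows. It can enlarge only the windows of the dereferenced cell and of the value. So the width is at most $k+2$.

Choose as the $u_i$ cells whose windows share a step. Let $v_i$ and $w_i$ be the other cells involved in the first and last busy steps of $u_i$. Select the accesses that witness these busy steps. The monitor can then follow the run to its end and exit. It performs the same field accesses, so its run has the same width. ∎

**Proof of Theorem 1.** Both conditions are VASS emptiness problems, so they are decidable. Runs and their widths do not depend on ghost symbols, which may therefore be interpreted as in any expansion.

For (1), suppose $WC_k(e)$ fails. By Lemmas 2(1) and 1, the monitor has a complete run from a structure satisfying $A_\ell$. Lemma 3(1) gives a run of $\lambda(e)$ of width greater than $k$. Conversely, such a run gives a complete monitor run of width at most $k+2$ by Lemma 3(2). Then $WC_k(e)$ fails by Lemma 2(2).

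For (3), Lemma 1 shows that the complete runs realizing $\beta(A_\ell)^0\wedge\gamma(A_{\ell'})^1$ are exactly the counterexamples, up to the interpretation of ghost symbols. Apply the two parts of Lemma 2.

Under the hypothesis of (2), every counterexample has width at most $k$ by (1). So (2) follows from (3). ∎

**Proof of Theorem 2.** Regard the triple as a program with one edge $e$. Test $WC_k(e)$ for $k=0,1,2,\dots$ until it holds, and then test $VC_k(e)$. Theorem 1 gives termination and correctness.

To check an annotation at another node, make that node the exit. This does not change the runs or their widths. For memory safety, take the error node as the exit and use an unsatisfiable postcondition. ∎

## F Lower Bounds

**Proof of Theorem 3(1).** The upper bound follows from two emptiness tests on VASS of primitive recursive size.

For hardness, take a VASS with counters $1,\dots,r$ and unit updates. The precondition has shape $ls(a,null)*ls(b,null)$. Its content says that $null$ is unallocated, that a field $tok$ maps $P_1$ into $P_2$, and that flags $B_1,\dots,B_r$ are empty.

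The block sets $e:=a$ and follows the control of the VASS. It simulates an increment of counter $i$ by

```
assume(e ≠ null);  t := e.tok;  e := e.next;
assume(¬B_i(t));   B_i(t) := true
```

A decrement instead assumes $B_i(t)$ and clears it. The postcondition has the same shape and says that some $B_i$ is nonempty.

The value of counter $i$ is $|B_i|$, so a counterexample gives an accepting run of the VASS. Conversely, any accepting run can be simulated with long enough lists and suitable $tok$ pointers. Only cells of the first list are busy, each at two consecutive reads. Hence the width is at most 1, and the triple is valid iff the VASS is empty. ∎

For the other two parts we use finite machines with one queue of bits. Their halting problem is undecidable, even for machines that start with an empty queue and never try to dequeue from an empty queue. In both reductions the exit is the halting state and the postcondition is unsatisfiable.

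**Proof of Theorem 3(2).** The precondition has shape $ls(c,null)*ls(d,null)$, with $null$ unallocated. It requires two fields $f,g$ to be symmetric on allocated cells:

$$f\cap(Alloc\times\top)\sqsubseteq f^-,\qquad g\cap(Alloc\times\top)\sqsubseteq g^-.$$

Let $c_1,c_2,\dots$ and $d_1,d_2,\dots$ be the cells of the two lists. After setting $s:=d$, the block implements the queue as follows.

```
enqueue(bit):  assume(c ≠ null);  t := c.f;  assume(t = s);
               s := c.g;  B(c) := bit;  c := c.next

dequeue:       assume(d ≠ null);  t := d.g;
               assume(t = r), except in the first dequeue;
               r := d.f;  branch on B(r);  d := d.next
```

We show by induction that the $i$-th dequeue obtains $r=c_i$, and thus reads the $i$-th enqueued bit. The first enqueue checks $f(c_1)=d_1$, so $f(d_1)=c_1$.

Suppose the claim holds up to $i$. The next dequeue checks $g(d_{i+1})=c_i$, so $g(c_i)=d_{i+1}$. The simulation has been faithful so far, so enqueue number $i+1$ has already occurred. It checked $f(c_{i+1})=g(c_i)$. Therefore $f(d_{i+1})=c_{i+1}$, as required.

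Conversely, take sufficiently long lists of equal length. Let $f$ exchange $c_i$ with $d_i$, and let $g$ exchange $c_i$ with $d_{i+1}$, with cyclic indices. Then all tests succeed. So the triple is valid iff the machine does not halt.

The fields of each cell are accessed within a single queue operation. Without clause 2 of Definition 2, the width is at most 1. ∎

**Proof of Theorem 3(3).** Implement the queue as a linked list with a dummy head, starting from one allocated cell that is not free. An enqueue allocates a cell, stores the bit in a flag, and writes the $next$ field of the tail. A dequeue advances the head and reads its flag. With enough free cells, every finite computation can be simulated.

The $next$ field of each cell is written at most once and read at most once afterwards. All links go from older to newer cells, so clause 2 never applies. Two windows of one step each therefore suffice for every cell, and no windows overlap. ∎

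**Proof of Proposition 1.** The precondition has shape $ls(a,null)*ls(b,null)$, with $null$ unallocated. It says that a field $mate$ maps $P_1$ into $P_2$, maps $P_2$ into $P_1$, and is symmetric on allocated cells. Hence the two lists have equal length. The block is

```
e := a;  d := b;
while e ≠ null and d ≠ null do  e := e.next;  d := d.next  od
```

The postcondition has the same shape and requires $e=d$. The triple is valid, and the block has width 1.

Suppose an annotation $I$ of the loop header is inductive. Take two lists of length $4N$, with no other cell except $null$. Let $mate$ pair position $i$ of the first list with position $i+2N$ of the second, modulo $4N$. Interpret ghost symbols trivially, or as copies of the initial memory.

Let $\mathcal M$ be the reachable structure with both cursors at position $N$. It satisfies $I$. Let $\mathcal M'$ be obtained by moving $d$ one position further. The two structures satisfy the same shape formulae, with footprints delimited by the same variables.

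Expand both structures by these footprints, and treat constants as singleton predicates. Their degree is bounded independently of $N$. The distance from $d$ to every other named cell tends to infinity with $N$. So, for any fixed radius, moving $d$ changes only the numbers of occurrences of neighbourhood types whose numbers tend to infinity in both structures.

Hanf's theorem in the form of [11] states the following. For a given degree bound and quantifier rank, there are a radius and a threshold such that two structures satisfy the same sentences of that rank whenever each neighbourhood type of that radius occurs equally often in both, or at least the threshold number of times in both.

Thus $\mathcal M'$ satisfies $I$ for large $N$. From $\mathcal M'$, however, the loop ends with $d=null$ and $e\ne null$. This contradicts inductiveness. ∎
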